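# A critical reciprocity for runaway activity in random supralinear spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of neurons with supralinear transfer functions can jump to high firing rates even when mean-field theory predicts that they are stable. We show that this instability is controlled by the correlation $\rho\ge0$ between the two weights that join a pair of neurons. We study $N$ Poisson neurons in discrete time, with a threshold-power-law transfer function of exponent $p\ge2$, Gaussian weights of order $N^{-1/2}$ and Gaussian input noise. Runaway means that the population rate exceeds an arbitrarily large fixed level. For any fixed $\rho>0$ and any coupling strength, runaway occurs with high probability within a number of time bins that stays bounded as $N\to\infty$. For coupling below a constant independent of $N$, there is a transition at $\rho\asymp(\log N)^{-(p-1)/2}$. Above it, the low-rate state lasts $O(\log\log N)$ bins. Below it, the state lasts at least $e^{cB}$ bins, where $B=\min\{N^{1/p},\rho^{-2/(p-1)}\}$, and the probability of runaway during that time is $e^{-\Theta(B)}$. The instability starts in single neurons, and it occurs in networks that satisfy both the mean-field and the one-loop stability criteria.

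## Introduction

A theory that links connectivity to activity should say when a network can sustain low firing rates. Cortical neurons respond supralinearly near threshold [2], so fluctuations in their input raise their rates, and higher rates produce larger fluctuations. Ocker, Josić, Shea-Brown and Buice [1] studied this feedback with a loop expansion for nonlinear Hawkes networks. Their simulations of threshold-quadratic networks diverged well before mean-field theory lost stability. A one-loop correction located this correlation-driven instability more accurately, and showed that it depends on the structure of the connectivity. This leaves a basic question. In a large network with fixed weights and input fluctuations of order one, what decides whether the low-rate state survives?

Existing theory does not answer it. The classical stability theorem requires a Lipschitz transfer function and small absolute weights [3]. Stability tests for fitted point-process models are approximate [4], and no algorithm decides stationarity for all signed networks [5]. Long-time theorems are available for weights of order $1/N$ and similar scalings, in which input fluctuations vanish [6, 7]. For weights of order $N^{-1/2}$, dynamical mean-field theory [8] and its large deviations [9, 10] take $N\to\infty$ at a fixed time horizon.

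Here we focus on reciprocal connections, which are over-represented in cortex [11]. In networks with a saturating nonlinearity, their effect is gradual. A correlation $\rho$ between reciprocal weights slows the dynamics and lowers the critical coupling by a factor $1+\rho$ [12]. We show that with a supralinear nonlinearity their effect is singular.

We make three points, for a time-binned version of the model of [1] with Gaussian weights and input noise. First, any fixed positive reciprocity destroys the low-rate state of a large network in bounded time, at every coupling strength. Second, at small coupling the state becomes long-lived once the reciprocity falls below a threshold that decays as a power of $\log N$. Third, below that threshold we determine the barrier to runaway up to constant factors, jointly in $N$ and $\rho$.

## Results

### A spiking network with reciprocal connections

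Let $n_i(t)$ be the spike count of neuron $i$ in time bin $t$. The network starts from silence, so $n(t)=0$ for $t\le0$. For $t\ge0$,

$$
y(t)=\sum_{r=0}^{m-1}k_r\,n(t-r),\qquad x(t)=g\big[J(y(t)-a\mathbf 1)+sZ(t)\big],\qquad n_i(t+1)\sim\mathrm{Poisson}\big(\phi(x_i(t))\big). \tag{1}
$$

The counts are conditionally independent given the inputs. The transfer function is

$$
\phi(x)=\alpha\,(x+\lambda)_+^p,\qquad \alpha,\lambda>0,\quad p\ge2 .
$$

The synaptic filter satisfies $k_r\ge0$, $k_0>0$ and $\sum_rk_r=1$. The $Z_i(t)$ are independent standard Gaussian variables, and $s>0$ is the relative size of this background noise. The coupling strength is $g>0$. The offset $a\ge0$ lets the baseline drive compensate for the mean recurrent input, and $a=0$ gives every neuron the same drive.

The weights are drawn once and then held fixed:

$$
J=\frac{X}{\sqrt N}+\frac{\mu}{N}\mathbf 1\mathbf 1^{\mathsf T},\qquad \mathbb E[X_{ij}X_{kl}]=\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk}. \tag{2}
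$$

Here $X$ is a centered Gaussian matrix, $\mu\in\mathbb R$, and $\rho\in[0,1]$ is the *reciprocity*. We call a matrix with the law of $X$ *elliptic*. The reciprocity may depend on $N$. All other parameters are fixed.

Fix any level $K\ge K_0:=2\phi(1)+2$. The *runaway time* is

$$
T=\min\Big\{t:\ \frac1N\sum_in_i(t)>K\Big\}.
$$

We write $\mathbb P_J$ for probabilities with the weights held fixed, and $\mathbb P$ for their average over the weights. Limits are taken as $N\to\infty$. The positive constants $c$ and $C$ never depend on $N$ or $\rho$.

### Two routes from a single burst to network runaway

We begin with a heuristic picture, which the proofs do not assume. The input to a neuron is roughly Gaussian. A burst of $n$ spikes needs an input of order $n^{1/p}$, and so has probability about $\exp(-Cn^{2/p})$.

A burst can destabilize the network in two ways. It shifts every other input by about $n/\sqrt N$, which is a macroscopic change when $n\asymp\sqrt N$. It also returns to its source. Since $\sum_jJ_{ij}J_{ji}\approx\rho$, the bursting neuron later receives an input of order $\rho n$ and responds with about $(\rho n)^p$ spikes. This second burst is larger than the first when $n\gg\rho^{-p/(p-1)}$.

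The cheaper of the two routes has a cost of order

$$
B=\min\big\{N^{1/p},\ \rho^{-2/(p-1)}\big\}, \tag{3}
$$

with $B=N^{1/p}$ when $\rho=0$. Any of the $N$ neurons can supply the burst, so we expect a transition at $B\asymp\log N$.

### 1. Reciprocal connections destroy the low-rate state at any coupling strength

**Theorem 1.** *For every $g>0$ there are $c,C>0$ such that, if $B\le c\log N$, then*

$$
\mathbb P\big(T\le C\log(2B)\big)\to1 .
$$

*In particular, for fixed $\rho>0$, runaway occurs with probability tending to one within a number of bins that does not depend on $N$.*

The usual stability tests miss this instability. Take $a=\phi(0)$, so that the uniform rate $\phi(0)$ solves the mean-field equation. The mean-field stability matrix is $g\phi'(0)J$, whose norm is $O(g)$. The one-loop correction of [1] is a weight matrix multiplied by an entrywise product of two matrices of norm $O(g)$, so its norm is $O(g^3)$. For small $g$, both tests predict stability at every $\rho$ and for all large $N$.

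### 2. Below a critical reciprocity the low-rate state is long-lived

**Theorem 2.** *There are $g_0,c,C>0$ such that, if $0<g\le g_0$ and $B\ge C\log N$, then for all large $N$*

$$
\mathbb P\big(T\le e^{cB}\big)\le e^{-cB}.
$$

The bound $g_0$ does not depend on $N$. The theorem therefore covers networks in which the recurrent input fluctuates at order one and the total absolute weight onto a neuron grows like $\sqrt N$.

The proof has two parts. We first control the activity over a window of $B$ bins. We then show that, by the end of this window, the law of the network state changes by at most $e^{-cB}$ per bin. This extends the control to exponentially long times.

### 3. Network size and reciprocity jointly set the barrier

The order of the exponent in Theorem 2 is correct.

**Theorem 3.** *For every $g>0$ there is $C>0$ such that the following hold.*

*(a) If $B\to\infty$, then with probability tending to one the weights satisfy $\mathbb P_J(T\le C\log\log N)\ge e^{-CB}$.*

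*(b) For every $\rho$, $\ \mathbb P\big(T\le\exp(CN^{1/p})\big)\to1$.*

Applying Markov's inequality to Theorem 2 and combining the three theorems gives the following description.

**Corollary.** *Fix $0<g\le g_0$. There are $c,C>0$ such that each of the following holds with probability tending to one.*

1. *If $\rho\ge C(\log N)^{-(p-1)/2}$, then $T\le C\log\log N$.*
2. *If $\rho\le c(\log N)^{-(p-1)/2}$, then*
$$e^{-CB}\le\mathbb P_J(T\le t)\le e^{-cB}\qquad\text{for all } C\log\log N\le t\le e^{cB}.$$
3. *If $\rho\le N^{-(p-1)/(2p)}$, then $cN^{1/p}\le\log T\le CN^{1/p}$.*

For the threshold-quadratic neurons of [1], the critical reciprocity is of order $1/\sqrt{\log N}$ and the barrier is of order $\min\{\sqrt N,\rho^{-2}\}$.

## Discussion

### Consequences for the loop expansion

The one-loop criterion measures how pairwise correlations feed back onto rates. The instability in Theorem 1 begins in the tail of the input distribution, where a small fraction of neurons fire enough to re-excite themselves through the network. A small one-loop correction therefore does not imply stability. Enlarging the network does not help either. At fixed $\rho>0$ it leaves the barrier unchanged and adds more neurons that can cross it.

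### Relationship to other theoretical methods

The self-coupling induced by reciprocal weights is the Onsager reaction term [13], and is familiar from the dynamics of partially symmetric networks [12, 14]. What is new here is its effect on supralinear neurons, together with the threshold and the barrier that result.

We reveal the weight matrix one vector at a time, following Bolthausen [15] and Bayati and Montanari [16]. Li and Wei [17] combined this conditioning with uniform concentration to follow message-passing algorithms for a growing number of steps. The scale $N^{1/p}$ is the dimension up to which the $\ell^{2p}$ and $\ell^2$ norms are comparable on a random subspace, as in Dvoretzky's theorem [18].

Conditioning alone uses up the randomness of the weights after $N$ steps. To go further, we follow the effect of an added spike with a vector of complex weights that contracts over time. Using the noise to represent a perturbation while its remainder decays is in the spirit of Hairer and Mattingly [19].

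### Limits of the results

The proofs use discrete time, Gaussian weights without Dale's law, and input noise $s>0$. The transition is located only up to constant factors and only for $g\le g_0$. The constants are not optimized, and at weak coupling Theorem 1 may require very large $N$. For $N^{-(p-1)/(2p)}\ll\rho\le c(\log N)^{-(p-1)/2}$, we determine the barrier and prove $T\ge e^{cB}$, but we do not prove the matching bound $T\le e^{CB}$. That would require control of the network after many bursts of nearly critical size.

## Materials and Methods

### Notation and typical weight matrices

For a vector with $N$ entries, $|v|_q=(N^{-1}\sum_i|v_i|^q)^{1/q}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\circ$ for the entrywise product. Scalar functions act entrywise. We generate spikes as $n_i(t+1)=\Pi_{i,t}(\phi(x_i(t)))$, with independent unit-rate Poisson processes $\Pi_{i,t}$. Standard facts on Gaussian matrices and processes can be found in [20].

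**Lemma 1.** *There is an absolute constant $\delta>0$ such that the following event $\mathcal J$ has probability at least $1-e^{-cN}$: $\|X\|\le3\sqrt N$, and*

$$
|(Xy)_+|_1\ge\tfrac14\sqrt N\,|y|_2\qquad\text{whenever }|y|_1\le\delta|y|_2 .
$$

*Proof.* We can write $X=a_1G+a_2G^{\mathsf T}$ with $G$ standard Gaussian, $a_1,a_2\ge0$ and $a_1+a_2=\sqrt{1+\rho}\le\sqrt2$. This gives the norm bound.

For a fixed unit vector $y$, the vector $Xy$ has covariance $I+\rho yy^{\mathsf T}$. Hence $|(Xy)_+|_1$ has mean at least $(2\pi)^{-1/2}$, and by Gaussian concentration it exceeds $1/3$ except with probability $e^{-c_0N}$. A unit vector with $|y|_1\le\delta|y|_2$ lies within $2\sqrt\delta$ of a unit vector with at most $\lceil\delta N\rceil$ nonzero entries. For small $\delta$, these sparse vectors have a $\frac1{100}$-net of size at most $e^{c_0N/2}$. A union bound and the norm bound finish the proof. ∎

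### A Gaussian representation of the inputs

**Lemma 2.** *Let $X$ be elliptic of size $M$, let $\Xi$ be independent of $X$, and let $d<M$. Suppose each of the vectors $u_1,\dots,u_d$ is a function of $\Xi$ and of the products of $X$ with the earlier vectors. Let $e_1,\dots,e_d$ be their Gram–Schmidt vectors, choosing any new orthogonal direction when $u_j$ adds none.*

*On an extended probability space there are independent standard Gaussian vectors $\gamma_1,\dots,\gamma_d$, independent of $\Xi$, such that $e_j$ is a function of $\Xi,\gamma_1,\dots,\gamma_{j-1}$. The upper triangular matrix $U_{ij}=\langle e_i,\gamma_j\rangle$, $i\le j$, has independent standard Gaussian entries. For every $j$ and every $u=\sum_{i\le j}\beta_ie_i$,*

$$
Xu=\sum_{i\le j}\beta_i\gamma_i+\rho\sum_{i\le j}\big(\langle\gamma_i,u\rangle+\varepsilon_i\big)e_i,\qquad\|\varepsilon\|\le4\|U\|\,\|u\|. \tag{4}
$$

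*Proof.* Reveal $Xe_1,Xe_2,\dots$ in order. Each $e_j$ is determined by what has been revealed, so we may treat $e_1,\dots,e_j$ as fixed when conditioning. The law of $X$ is invariant under orthogonal conjugation.

The components of $Xe_j$ are therefore conditionally independent Gaussians. Along $e_i$ with $i<j$, the mean is $\rho\langle Xe_i,e_j\rangle$ and the variance is $1-\rho^2$. Along $e_j$, the mean is zero and the variance is $1+\rho$. The other components are standard. So there is a standard Gaussian $\gamma_j$, independent of the past, with

$$
Xe_j=\gamma_j+\sum_{i<j}\big(\rho\langle\gamma_i,e_j\rangle-\rho_1U_{ij}\big)e_i+\rho_2U_{jj}e_j, \tag{5}
$$

where $\rho_1=1-\sqrt{1-\rho^2}$ and $\rho_2=\sqrt{1+\rho}-1$. We used $\langle Xe_i,e_j\rangle=\langle\gamma_i,e_j\rangle$ for $i<j$, which follows from (5) at step $i$.

Summing (5) gives (4), with $\rho\varepsilon$ equal to the first $j$ entries of $-\rho U^{\mathsf T}\beta-\rho_1U\beta+(\rho_1+\rho_2)\,\mathrm{diag}(U)\beta$. The bound follows from $\rho_1,\rho_2\le\rho$. ∎

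We apply this to the times $0\le t\le L$, where $1\le L\le\sqrt N$. Embed $X$ as the upper left block of an elliptic matrix $\hat X$ of size $N+L+1$. The upper right block is standard Gaussian and independent of $X$, and we use its columns as $Z(0),\dots,Z(L)$. Let $f_0,\dots,f_L$ be the standard basis of $\mathbb R^{L+1}$, and set

$$
u(t)=\big((y(t)-a\mathbf 1)/\sqrt N,\ sf_t\big),\qquad\theta_t=\mu\big(|y(t)|_1-a\big).
$$

The first $N$ entries of $\hat Xu(t)$ are $x(t)/g-\theta_t\mathbf 1$. Lemma 2 thus applies to the vectors $u(t)$, with $\Xi$ the family of Poisson processes.

Write $u(t)=\sum_{j\le t}\beta_{tj}e_j$, and pad the vector $\beta_t=(\beta_{tj})_j$ with zeros. Let $E_j$ consist of the first $N$ entries of $\sqrt Ne_j$. Let $\Gamma$ be the standard Gaussian matrix whose column $\Gamma_j$ consists of the first $N$ entries of $\gamma_j$. Then

$$
y(t)-a\mathbf 1=\sum_{j\le t}\beta_{tj}E_j,\qquad\|\beta_t\|^2=|y(t)-a\mathbf 1|_2^2+s^2,\qquad\beta_{tt}\ge s,\qquad|E_j|_2\le1. \tag{6}
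$$

The bound on $\beta_{tt}$ holds because no earlier vector has a component along $f_t$. Equation (4) becomes

$$
x(t)=g\big[\Gamma\beta_t+\theta_t\mathbf 1+\rho W(t)\big],\qquad W(t)=\sum_{j\le t}\omega_{tj}E_j,\qquad\omega_{tj}=\frac{\langle\gamma_j,u(t)\rangle+\varepsilon_j}{\sqrt N}. \tag{7}
$$

The field $W(t)$ is the self-coupling. It satisfies $|W(t)|_2\le\|\omega_t\|$.

With probability at least $1-Ce^{-L}$, we have $\|\Gamma\|\le2\sqrt N$ and $\|\Gamma^{\mathsf T}\mathbf 1\|\le C\sqrt{NL}$, and both $U$ and the matrix of the last $L+1$ entries of the $\gamma_j$ have norm at most $C\sqrt L$. On this event, whenever $|y(t)|_2$ is bounded by a constant,

$$
\sum_{j\le t}\Big(\omega_{tj}-\frac{\langle\Gamma_j,y(t)\rangle}N\Big)^2\le\frac{CL}N,\qquad|\omega_{tt}|\le C\sqrt{\frac LN},\qquad\|\omega_t\|+\|\beta_t\|+|\theta_t|\le C. \tag{8}
$$

The second bound uses $\langle\gamma_t,u(t)\rangle=\sum_j\beta_{tj}U_{jt}$.

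### Runaway: proofs of Theorems 1 and 3

In this section constants may depend on $g$ and $K$. Let $\tau$ be the first time at which $|n(t)|_2>A$, for a constant $A$ that we now choose.

**From large counts to a large population rate.** Suppose that $\mathcal J$ holds and $T>\tau$. Then $|y(\tau)|_1\le K$ and $|y(\tau)|_2\ge k_0A$. If $A\ge K/(\delta k_0)$, Lemma 1 gives

$$
|x(\tau)_+|_1\ge g\big(k_0A/4-|\mu|K-a(3+|\mu|)-s|Z(\tau)|_1\big).
$$

We have $|Z(\tau)|_1\le1$ with probability $1-o(1)$, and $|\phi(x)|_1\ge\alpha|x_+|_1^p$ by Jensen's inequality. Fix $A$ so large that these bounds give $|\phi(x(\tau))|_1\ge2K$. The total count in the next bin is then Poisson with mean at least $2KN$. Uniformly on $\mathcal J$ and in the history up to a finite $\tau$,

$$
T\le\tau+1\quad\text{with conditional probability }1-o(1). \tag{9}
$$

It remains to bound $\tau$.

**The direct route.** On $\mathcal J$ and for $t<\tau$, we have $|J(y(t)-a\mathbf 1)|_2\le C$. So some neuron $l$ has recurrent input at least $-C$. If $Z_l(t)\ge C'N^{1/(2p)}$ with $C'$ large, its rate exceeds $2A\sqrt N$, and then $\tau=t+1$ with probability at least $1/2$.

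Each bin before $\tau$ therefore has conditional probability at least $\exp(-CN^{1/p})$ of being the last. Together with (9), this proves Theorem 3(b), and also Theorem 3(a) when $B=N^{1/p}$. From now on we assume $B=\rho^{-2/(p-1)}$, and we use (6)–(8) with $L=\lfloor\log N\rfloor$.

**Lemma 3.** *With probability tending to one, $\omega_{t,t-1}\ge c$ for all $1\le t\le L$ with $t<\tau$.*

*Proof.* Each approximation below fails with probability $O(N^{-1/2})$ beyond the event that gives (8). A union bound over $t$ is therefore harmless.

The counts before time $t$ are independent of $\Gamma_{t-1}$. By (8),

$$
\omega_{t,t-1}=k_0\langle\Gamma_{t-1},n(t)\rangle/N+o(1).
$$

By (5), $x(t-1)=x^0+b\,\Gamma_{t-1}$ up to a vector of Euclidean norm $O(\sqrt L)$. Here $x^0$ and $b=g\beta_{t-1,t-1}$ are determined before $\gamma_{t-1}$ is drawn. Also $gs\le b\le C$, and $|x^0|_2\le C_0$ by (7) and (8).

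For a fixed integer $\ell\ge1$, let $\psi_\ell(x)=\mathbb E\min\{\mathrm{Poisson}(\phi(x)),\ell\}$. This function is bounded and Lipschitz, and $\psi_\ell-\psi_1$ is nondecreasing. Apply Chebyshev's inequality first to the spikes and then to $\Gamma_{t-1}$. With $\xi$ a standard Gaussian variable,

$$
\frac1N\big\langle\Gamma_{t-1},\min\{n(t),\ell\}\big\rangle=\frac1N\sum_l\mathbb E_\xi\big[\xi\,\psi_\ell(x^0_l+b\xi)\big]+o(1)\ \ge\ \frac1N\sum_l\mathbb E_\xi\big[\xi\,\psi_1(x^0_l+b\xi)\big]+o(1).
$$

The function $\psi_1$ is nondecreasing and not constant, so every term in the last sum is positive. At least three quarters of the neurons have $|x^0_l|\le2C_0$. By compactness, the average is at least a constant $c>0$ that does not depend on $\ell$ or $t$.

At most a fraction $A^2/\ell^2$ of the counts exceed $\ell$. By Hölder's inequality, removing the truncation changes the left side by at most $A\,|\Gamma_{t-1}|_4\,(A/\ell)^{1/2}$. Since $|\Gamma_{t-1}|_4\le2$, this is less than $c/2$ for large $\ell$. ∎

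**Self-excitation of one neuron.** Let $H$ be a large constant. Define $z$ by $\rho z^{p-1}=H^p$, so that $z\ge H$ and $z^2$ is a constant multiple of $B$. Put $w_t=z(t+1)^2$. Call neuron $l$ *regular* if, for all $0\le t\le L$ and $\nu\ge0$,

$$
|\Gamma_{lt}|\le2z(t+1),\qquad|\Pi_{l,t}(\nu)-\nu|\le\nu/2+w_t .
$$

These events are independent across neurons. By Gaussian tails and the exponential martingales of a Poisson process, each has probability at least $1-Ce^{-cz}$.

**Lemma 4.** *Take $H$ and then $N$ large, and suppose that (8) and the conclusion of Lemma 3 hold. If $l$ is regular and $x_l(0)\ge gsz/2$, then $E_{2j+1}(l)\ge\exp(2^j)$ whenever $2j+1\le L$ and $2j+1<\tau$.*

*Proof.* We drop the index $l$ and put $R_t=(\sum_{j\le t}E_j^2)^{1/2}$, with $R_{-1}=0$. The constants in this proof do not depend on $H$ or $t$.

By (6), every count up to time $t-1$ is at most $C(R_{t-1}+1)$. Solving (6) for $E_t$ gives

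$$
E_t\ge c\,n(t)-C(R_{t-1}+1),\qquad R_t\le C\big(n(t)+R_{t-1}+1\big). \tag{10}
$$

Since $|E_t|\le\sqrt N$, (8) gives $g|\omega_{tt}E_t|\le|E_t|^{1/p}/H$ for large $N$. So for $t\ge1$, (7) gives

$$
\big|x(t)-g\rho\,\omega_{t,t-1}E_{t-1}\big|\le C(\rho R_{t-2}+w_t)+\rho|E_t|^{1/p}/H, \tag{11}
$$

where $c\le\omega_{t,t-1}\le C$. Regularity also gives

$$
c\,x(t)_+^p-w_t\le n(t+1)\le C(1+|x(t)|)^p+w_t. \tag{12}
$$

Put $q_t=\rho E_t$. We show by induction over odd $t$ that

$$
q_t\ge H(\rho R_{t-1}+w_t). \tag{13}
$$

For $t=1$, we have $R_0\le1$ and $n(1)\ge cz^p$. Hence $q_1\ge cH^pz-C$, which gives (13) for large $H$.

Now assume (13) at time $t$. Then $q_t\ge z$, so $\rho q_t^{p-1}\ge H^p$. Equivalently, $E_t\le(q_t/H)^p$. By (11), $|x(t)|\le Cq_t/H$. Equations (12) and (10) then give

$$
R_{t+1}\le C(q_t/H)^p .
$$

Next, (11) at time $t+1$ gives $x(t+1)\ge cq_t-Cq_t/H$. For large $H$, (12) and (10) give $E_{t+2}\ge c_1q_t^p$, with a constant $0<c_1\le1$. Thus

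$$
q_{t+2}\ge c_1\rho\,q_t^p,\qquad\rho R_{t+1}+w_{t+2}\le C\rho\,(q_t/H)^p .
$$

Since $p>1$, this proves (13) at time $t+2$ for large $H$.

The quantity $(c_1\rho)^{1/(p-1)}q_t$ is at least $e$ at $t=1$, and is raised at least to the power $p\ge2$ every two steps. It never exceeds $E_t$, which proves the lemma. ∎

*Proof of Theorem 1.* Choose $c$ so that $B\le c\log N$ implies $z^2\le\frac12\log N$. Each neuron, independently, is regular and has $\Gamma_{l0}\ge z$ with probability at least $e^{-z^2}\ge N^{-1/2}$. With probability tending to one, there are at least $Ne^{-z^2}/2$ such neurons. By (6)–(8), each has $x_l(0)\ge gsz/2$.

If $2j+1\le L$ and $\tau>2j+1$, Lemma 4 gives

$$
1\ge|E_{2j+1}|_2^2\ge\tfrac12e^{-z^2}\exp(2^{j+1}).
$$

This fails for some $j\le C\log(2B)$. Hence $\tau\le C\log(2B)$, and (9) finishes the proof. ∎

*Proof of Theorem 3(a).* Let $\mathbb P'$ be the law of the network with $C'z$ added to $Z_1(0)$, for a large constant $C'$. This adds a deterministic term of size $O(N^{1/(2p)})$ to $x_1(0)$ in (7). The arguments above are unchanged, with this term absorbed into $x^0$ in Lemma 3.

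Since $z\to\infty$, neuron 1 is regular with probability tending to one, and then $x_1(0)\ge gsz/2$. As $|E_t(1)|\le\sqrt N$, Lemma 4 gives $\mathbb P'(\tau\le C\log\log N)\to1$. So $\mathbb P'_J(\tau\le C\log\log N)\ge1/2$ for weights of probability tending to one.

By the Cauchy–Schwarz inequality, $\mathbb P_J(\mathcal A)\ge e^{-(C'z)^2}\mathbb P'_J(\mathcal A)^2$ for every event $\mathcal A$. The claim follows from (9). ∎

### Low-rate activity over a window of length $B$

From here on, $L=\lfloor B\rfloor$ and $B\ge\log N$, and constants do not depend on $g\le1$. We repeatedly use the following consequences of (3) and $p\ge2$:

$$
B^{p/2}\le\sqrt N,\qquad\rho B^{(p-1)/2}\le1,\qquad\rho\le B^{-1/2},\qquad\sqrt{B/N}\le B^{-1/2}.
$$

**Lemma 5.** *Let $G$ be an $N\times d$ standard Gaussian matrix with $d\le10B$. With probability at least $1-Ce^{-B}$, for all $\beta\in\mathbb R^d$,*

$$
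\tfrac12\|\beta\|\le|G\beta|_2\le|G\beta|_{2p}\le C\|\beta\|,\qquad\|G\beta\|_\infty\le C\sqrt B\,\|\beta\|, \tag{14}
$$

*and for all $\|\beta\|\le1$ and $|\theta|\le1$,*

$$
\big\|N^{-1}G^{\mathsf T}\phi(G\beta+\theta\mathbf 1)-\chi(\beta,\theta)\beta\big\|\le C\sqrt{B/N},\qquad\chi(\beta,\theta)=\mathbb E_\xi\,\phi'(\|\beta\|\xi+\theta). \tag{15}
$$

*Proof.* Let $\Lambda=1+\sup_{\|\beta\|=1}|G\beta|_{2p}$. Chevet's inequality gives $\mathbb E\Lambda\le C(1+\sqrt d\,N^{-1/(2p)})\le C$. Also, $\Lambda$ is an $N^{-1/(2p)}$-Lipschitz function of $G$. Hence $\Lambda\le C$ except with probability $e^{-B}$, and $\Lambda^p$ has bounded $L^B$ norm. The rest of (14) follows from the usual bounds on the smallest singular value and on the row norms.

For (15), consider

$$
F(G)=\langle G\beta',\phi(G\beta+\theta\mathbf 1)\rangle,
$$

indexed by $\|\beta\|,\|\beta'\|,|\theta|\le1$. Gaussian integration by parts gives $\mathbb EF=N\chi\langle\beta,\beta'\rangle$. Let $G'$ be an independent copy of $G$. The Maurey–Pisier inequality [21] states that

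$$
\big\|\sup|F-\mathbb EF|\big\|_{L^B}\le\frac\pi2\,\big\|\sup|\langle\nabla F(G),G'\rangle|\big\|_{L^B}.
$$

Here

$$
\nabla F=\phi(G\beta+\theta\mathbf 1)\,\beta'^{\mathsf T}+\big(G\beta'\circ\phi'(G\beta+\theta\mathbf 1)\big)\beta^{\mathsf T}.
$$

The function $\phi'$ is locally Lipschitz, with $|\phi''(x)|\le C(1+|x|)^{p-2}$ almost everywhere. By Hölder's inequality, the Hilbert–Schmidt norm of $\nabla F$ and its Lipschitz constant in $(\beta,\beta',\theta)$ are both at most $C\sqrt N\Lambda^p$.

Given $G$, Dudley's bound and Gaussian concentration show that the supremum on the right has $L^B$ norm at most $C\sqrt{NB}\,\Lambda^p$. Averaging over $G$ and applying Markov's inequality proves (15). ∎

We now modify the network in two ways. We replace $\phi$ by the bounded Lipschitz function $\tilde\phi=\min\{\phi,N\}$. We also multiply the rates in the first step by a parameter $\zeta\in[0,1]$, so that $n(1)$ has rates $\zeta\tilde\phi(x(0))$. Equations (6)–(8) still hold. Call time $t$ *quiet* if

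$$
|x(t)|_{2p}\le1,\qquad\|x(t)\|_\infty\le\sqrt B,\qquad|n(t+1)|_2\le K_0,\qquad\|n(t+1)\|_\infty\le K_0B^{p/2}. \tag{16}
$$

The first two bounds imply $|\phi(x(t))|_2\le\phi(1)$ and $\|\phi(x(t))\|_\infty\le\phi(1)B^{p/2}$. For large $N$, the cap is then inactive.

**Lemma 6.** *If $g$ is small enough, then for each $\zeta$ all times $0,\dots,L$ are quiet with probability at least $1-e^{-cB}$.*

*Proof.* We work on the events that give (8), and (14)–(15) for $\Gamma$. We prove (16) by induction, together with

$$
\big\|N^{-1}\Gamma^{\mathsf T}n(t+1)-\chi_t\beta_t\big\|\le C_*B^{-1/2}\quad\text{for some scalar }|\chi_t|\le C_* . \tag{17}
$$

Assume both statements at all times before $t$.

*The self-coupling.* Any combination $\sum_{j\le t}\varepsilon_je_j$ can be written as $\sum_{j\le t}\varepsilon'_ju(j)$. Reading off the last $L+1$ entries gives $s\|\varepsilon'\|\le\|\varepsilon\|$. Therefore

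$$
\Big\|\sum_{j\le t}\varepsilon_jE_j\Big\|_\infty\le\frac{\|\varepsilon\|}s\sqrt{L+1}\,\max_{j\le t}\|y(j)-a\mathbf 1\|_\infty\le C\|\varepsilon\|B^{(p+1)/2}.
$$

By (8) and (17), $\omega_t=\sum_rk_r\chi_{t-1-r}\beta_{t-1-r}+\varepsilon$ with $\|\varepsilon\|\le CB^{-1/2}$, where terms with a negative time index are omitted. By (6),

$$
W(t)=\sum_rk_r\chi_{t-1-r}\big(y(t-1-r)-a\mathbf 1\big)+\sum_{j\le t}\varepsilon_jE_j .
$$

Thus $\|W(t)\|_\infty\le CB^{p/2}$. Since $|W(t)|_2\le C$, interpolation gives $|W(t)|_{2p}\le CB^{(p-1)/2}$. Inserting these bounds and (14) into (7), we obtain

$$
|x(t)|_{2p}\le Cg,\qquad\|x(t)\|_\infty\le Cg\sqrt B .
$$

For small $g$, this gives the first two bounds in (16).

*The counts.* Let $\nu$ be the vector of rates of $n=n(t+1)$. The bound $\mathbb P(n_l\ge k)\le e^{2\nu_l-k}$ gives the last part of (16), except with probability $Ne^{-2B}$.

For the third part we use Poisson concentration [22, 23]. Let $D_l$ denote the change in a function when one spike is added to $n_l$. If $|D_lF|\le1$ and $\sum_l\nu_l(D_lF)^2\le V$, then

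$$
\mathbb P(F>\mathbb EF+r)\le\exp\Big(-\frac r4\log\Big(1+\frac r{2V}\Big)\Big).
$$

Take $F=(\|n-\nu\|^2+N)^{1/2}$. It has $|D_lF|\le1$, $\sum_l(D_lF)^2\le8$ and $\mathbb EF\le\sqrt{N(\phi(1)+1)}$. With $V=8\phi(1)\sqrt N$ and $r=\sqrt N$, we get $|n|_2\le K_0$ except with probability $e^{-c\sqrt N}$.

*The response.* Put $x^\circ=g(\Gamma\beta_t+\theta_t\mathbf 1)$. For small $g$, (15) applies and gives

$$
N^{-1}\Gamma^{\mathsf T}\phi(x^\circ)=g\,\chi(g\beta_t,g\theta_t)\,\beta_t+O(B^{-1/2}).
$$

For a unit vector $\beta'$, Hölder's inequality gives

$$
N^{-1}\big|\langle\Gamma\beta',\phi(x(t))-\phi(x^\circ)\rangle\big|\le C|\Gamma\beta'|_{2p}\big(1+|x(t)|_{2p}+|x^\circ|_{2p}\big)^{p-1}\rho\,|W(t)|_2\le CB^{-1/2}.
$$

Given all the $\gamma_j$ and the earlier spikes, $\langle\Gamma\beta',n-\nu\rangle$ is a centered Poisson sum. Its variance is at most $N|\Gamma\beta'|_4^2|\nu|_2\le CN$, and its coefficients are at most $C\sqrt B$. Bernstein's inequality and a $\frac12$-net of unit vectors give

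$$
\|\Gamma^{\mathsf T}(n-\nu)\|\le C\big(\sqrt{NB}+B^{3/2}\big)\le CNB^{-1/2},
$$

except with probability $e^{-B}$. These three estimates prove (17), with an extra factor $\zeta$ in $\chi_0$. Their constants use only (8) and (14)–(16), and do not involve $C_*$. We may therefore fix $C_*$ first and then take $g$ small.

Summing the failure probabilities over $t\le L$ completes the proof. ∎

### Loss of memory: proof of Theorem 2

For fixed $J$, the state $S(t)=(n(t),\dots,n(t-m+1))$ of the capped network is a Markov chain. Let $\mathcal P$ be its kernel, and let $\pi_t$ be its law at time $t$ when started from silence. In the modified network, $S(L+1)$ has law $\pi_L$ when $\zeta=0$ and law $\pi_{L+1}$ when $\zeta=1$. We compare these two laws by differentiating in $\zeta$.

**Propagating an added spike.** Let $D_{j,r}f$ be the change in $f(S)$ when one spike of neuron $j$ is added at lag $r$, and put $D_{j,m}=0$. Such a spike has two effects. It moves to lag $r+1$ in the next state $S'$. It also shifts the input by $gk_rJ_{\cdot j}$, which is the same as shifting $Z$ by $k_rJ_{\cdot j}/s$.

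Let $Z'$ be an independent copy of $Z$, and put $h=J^{\mathsf T}(Z+\mathrm iZ')/s$. A shift of $Z$ by $\kappa J_{\cdot j}/s$ has density

$$
\exp\Big(\frac{\kappa\langle J_{\cdot j},Z\rangle}s-\frac{\kappa^2\|J_{\cdot j}\|^2}{2s^2}\Big)=\mathbb E_{Z'}\,e^{\kappa h_j}.
$$

The derivative of a Poisson expectation with respect to the rate of neuron $l$ is the expectation of $D_{l,0}f$. Increasing $\kappa$ from $0$ to $k_r$ therefore gives, for bounded $f$, the exact identity

$$
D_{j,r}\mathcal Pf(S)=\mathbb E_J\Big[e^{k_rh_j}D_{j,r+1}f(S')+g\int_0^{k_r}e^{\kappa h_j}d\kappa\ \sum_lJ_{lj}\,\tilde\phi'(x_l)\,D_{l,0}f(S')\ \Big|\ S\Big]. \tag{18}
$$

Define complex vectors by $b^0(1)=\tilde\phi(x(0))$, $b^r(1)=0$ for $1\le r<m$, and

$$
v(t)=\sum_{r}\Big(\int_0^{k_r}e^{\kappa h(t)}d\kappa\Big)\circ b^r(t),
$$

$$
b^0(t+1)=g\,\tilde\phi'(x(t))\circ Jv(t),\qquad b^{r+1}(t+1)=e^{k_rh(t)}\circ b^r(t)\quad(r<m-1).
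$$

Fix $f$ with values in $[0,1]$. By (18), for fixed $J$ the sequence

$$
M_t=\sum_{j,r}b_j^r(t)\,D_{j,r}\mathcal P^{L+1-t}f(S(t)),\qquad1\le t\le L+1,
$$

is a martingale. It satisfies

$$
\mathbb E_JM_1=\frac d{d\zeta}\mathbb E_Jf(S(L+1)),\qquad|M_t|\le N\sum_r|b^r(t)|_2 . \tag{19}
$$

The vectors $b^r(t)$ do not depend on $f$. They could grow if $Jv(t)$ concentrated on the few neurons with a large gain $\phi'$. The next lemma rules this out.

**Lemma 7.** *If $g$ is small enough, then for each $\zeta$, with probability at least $1-e^{-cB}$,*

$$
|\tilde\phi'(x(t))\circ Jv(t)|_2\le C_1|v(t)|_2\qquad\text{for all }1\le t\le L. \tag{20}
$$

*Proof.* We condition a second time, now revealing the noise first. Let $Q$ project onto the span of $Z(t)$ and $Z'(t)$, $0\le t\le L$, and put $Q^\perp=I-Q$.

Given the noise, $Q^\perp XQ^\perp$ is independent of $(XQ,QX)$. Complete it with the remaining blocks of an independent copy of $X$. This gives an elliptic matrix $X'$ that is independent of $(Z,Z',XQ,QX)$. For every $u$,

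$$
Xu=XQu+QXQ^\perp u+Q^\perp X'Q^\perp u. \tag{21}
$$

Apply $Q^\perp X$ to an orthonormal basis of the range of $Q$, and add independent Gaussian components inside that range. This gives $2L+2$ independent standard Gaussian vectors $\tilde\gamma_i$, independent of the noise and of $X'$. By (21), $Xu-X'Q^\perp u$ lies in the span of the $\tilde\gamma_i$ and the noise vectors.

Let $\Xi$ consist of the noise, $XQ$, $QX$, the $\tilde\gamma_i$ and the Poisson processes. Then $\Xi$ determines every $h(t)$. By (21), the network and the vectors $b^r(t)$ depend on $X'$ only through its successive products with

$$
Q^\perp(y(t)-a\mathbf 1),\qquad Q^\perp\,\mathrm{Re}\,v(t),\qquad Q^\perp\,\mathrm{Im}\,v(t).
$$

So Lemma 2 applies to $X'$. The Gaussian vectors it provides, together with the $\tilde\gamma_i$ and the noise vectors, form a standard Gaussian matrix $G$ with at most $7L+5$ columns.

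Except with probability $Ce^{-B}$, the matrix $G$ satisfies (14), the new triangular matrix has $\|U\|\le C\sqrt B$, and $\mathcal J$ holds. Let $u$ be $\mathrm{Re}\,v(t)$ or $\mathrm{Im}\,v(t)$. By (4), $Xu$ is then within distance $C\rho\sqrt N\|u\|$ of the range of $G$. On that range, the norms $|\cdot|_{2p}$ and $|\cdot|_2$ are comparable. Adding the constant vector contributed by $\mu$, we obtain

$$
Jv(t)=v'+v'',\qquad|v'|_{2p}\le C|v(t)|_2,\qquad|v''|_2\le C\rho\,|v(t)|_2 .
$$

At a quiet time, $|\tilde\phi'(x)|_{2p/(p-1)}\le C$ and $\|\tilde\phi'(x)\|_\infty\le CB^{(p-1)/2}$. By Hölder's inequality, the left side of (20) is at most

$$
C\big(1+\rho B^{(p-1)/2}\big)|v(t)|_2\le C_1|v(t)|_2 .
$$

Lemma 6 finishes the proof. ∎

**Contraction.** Fix weights in $\mathcal J$. Let $\sigma$ be the first time at which the inequality in (20) fails. Put $\eta=g^{1/m}$ and

$$
V_t=\sum_r\eta^r|b^r(t)|_2 .
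$$

Given $J$, the vector $h(t)$ is independent of the past. For $0\le\kappa\le1$,

$$
\mathbb E_J|e^{\kappa h_j(t)}|^2=\exp\big(2\kappa^2\|J_{\cdot j}\|^2/s^2\big)\le C.
$$

Taking norms in $L^2(\mathbb P_J)$, we find

$$
\|V_{t+1}1_{\sigma>t}\|_{L^2}\le C(g\eta^{1-m}+\eta)\,\|V_t1_{\sigma\ge t}\|_{L^2},\qquad\|V_{t+1}1_{\sigma\ge t}\|_{L^2}\le CN\,\|V_t1_{\sigma\ge t}\|_{L^2}.
$$

The second bound uses only $|\tilde\phi'|\le CN$. The factor in the first bound equals $2C\eta$. We fix $g_0$ so that this factor is at most $e^{-1}$ and Lemmas 6 and 7 apply.

We have $V_1\le N$. Stop the martingale at time $\min\{\sigma,L\}+1$, and use (19) and the Cauchy–Schwarz inequality. This gives

$$
\Big|\frac d{d\zeta}\mathbb E_Jf(S(L+1))\Big|\le Cg^{-1}N^3\Big(e^{-L}+\mathbb P_J(\sigma\le L)^{1/2}\Big).
$$

The right side does not depend on $f$. Integrate over $\zeta$, take the supremum over $f$, and average over the weights using Lemma 7. If $B\ge C\log N$ with $C$ large, the polynomial factor is absorbed, and for large $N$

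$$
\mathbb E\big[1_{\mathcal J}\,\|\pi_{L+1}-\pi_L\|_{\ell^1}\big]\le e^{-cB}. \tag{22}
$$

**From one window to exponentially long times.** Set $\zeta=1$. Kill the chain at any step in which some rate $\phi(x_i)$ exceeds $N$ or the new counts have $|n|_2>K_0$. Until it is killed, the capped network agrees with the original network, and runaway has not occurred.

Let $\mathcal P_\dagger$ be the killed kernel, and put $\epsilon_J=\|\pi_L-\pi_L\mathcal P_\dagger\|_{\ell^1}$. Then

$$
\epsilon_J\le\|\pi_L-\pi_{L+1}\|_{\ell^1}+\mathbb P_J(\text{time }L\text{ is not quiet}).
$$

The kernel $\mathcal P_\dagger$ is a contraction on $\ell^1$, so $\|\pi_L-\pi_L\mathcal P_\dagger^t\|_{\ell^1}\le t\,\epsilon_J$. Therefore

$$
\mathbb P_J(T\le L+t)\le\mathbb P_J(\text{some time before }L\text{ is not quiet})+t\,\epsilon_J .
$$

Average over the weights, using Lemmas 1 and 6 and (22). We obtain $\mathbb P(T\le L+t)\le C(1+t)e^{-cB}$. Taking $t=\lfloor e^{cB/2}\rfloor$ and decreasing $c$ proves Theorem 2. ∎

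## References

1. Ocker GK, Josić K, Shea-Brown E, Buice MA. Linking structure and activity in nonlinear spiking networks. PLoS Comput Biol. 2017;13:e1005583. arXiv:1610.03828.
2. Priebe NJ, Mechler F, Carandini M, Ferster D. The contribution of spike threshold to the dichotomy of cortical simple and complex cells. Nat Neurosci. 2004;7:1113–1122.
3. Brémaud P, Massoulié L. Stability of nonlinear Hawkes processes. Ann Probab. 1996;24:1563–1588.
4. Gerhard F, Deger M, Truccolo W. On the stability and dynamics of stochastic spiking neuron models: nonlinear Hawkes process and point process GLMs. PLoS Comput Biol. 2017;13:e1005390.
5. Baeumer B, Kresin C. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.
6. Löcherbach E, Monmarché P. Metastability for systems of interacting neurons. arXiv:2004.13353.
7. Agathe-Nerine Z. Long-term stability of interacting Hawkes processes on random graphs. arXiv:2207.13942.
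8. Kadmon J, Sompolinsky H. Transition to chaos in random neuronal networks. Phys Rev X. 2015;5:041030.
9. Ben Arous G, Guionnet A. Large deviations for Langevin spin glass dynamics. Probab Theory Relat Fields. 1995;102:455–509.
10. van Meegen A, Kühn T, Helias M. Large deviations approach to random recurrent neuronal networks: parameter inference and fluctuation-induced transitions. arXiv:2009.08889.
11. Song S, Sjöström PJ, Reigl M, Nelson S, Chklovskii DB. Highly nonrandom features of synaptic connectivity in local cortical circuits. PLoS Biol. 2005;3:e68.
12. Martí D, Brunel N, Ostojic S. Correlations between synapses in pairs of neurons slow down dynamics in randomly connected neural networks. Phys Rev E. 2018;97:062314.
13. Thouless DJ, Anderson PW, Palmer RG. Solution of 'Solvable model of a spin glass'. Philos Mag. 1977;35:593–601.
14. Crisanti A, Sompolinsky H. Dynamics of spin systems with randomly asymmetric bonds: Langevin dynamics and a spherical model. Phys Rev A. 1987;36:4922–4939.
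15. Bolthausen E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun Math Phys. 2014;325:333–366.
16. Bayati M, Montanari A. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans Inf Theory. 2011;57:764–785.
17. Li G, Wei Y. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.
18. Figiel T, Lindenstrauss J, Milman VD. The dimension of almost spherical sections of convex bodies. Acta Math. 1977;139:53–94.
19. Hairer M, Mattingly JC. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. Ann Math. 2006;164:993–1032.
20. Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.
21. Pisier G. Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis. Lecture Notes in Mathematics 1206. Springer; 1986. p. 167–241.
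22. Bobkov SG, Ledoux M. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. J Funct Anal. 1998;156:347–365.
23. Wu L. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. Probab Theory Relat Fields. 2000;118:427–438.
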